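# Bouncing versus sliding in state constrained optimal sampled-data control problems on time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the time scales of sampling times on which an optimal trajectory of a continuous-time system can *slide*, that is, spend a positive time on the boundary of a state constraint. We consider smooth nonlinear problems with one constraint of order $k$, and normal extremals with interior control that satisfy the strengthened Legendre condition and a nonflatness condition at contact times. Call a time *$k$-dense* if the squared gap length, integrated over its $r$-neighborhood, is $o(r^{k+2})$. We prove that almost every contact time is $k$-dense, and that the contact sets of a linear-quadratic family exhaust the $k$-dense times. Hence sliding is possible in this class exactly when these times have positive measure. Otherwise the measure multiplier is purely atomic. On the Smith–Volterra–Cantor set, sliding is possible if and only if $k\le3$. For $k=1$ we also obtain a porosity criterion for finitely many bounces, whose constant is optimal on the middle-third Cantor set.

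**Mathematics Subject Classification.** 26E70; 34N05; 49K15; 49N60; 93C57.

**Keywords.** Sampled-data control, time scales, state constraints, bouncing trajectory phenomenon, porosity.

## 1. Introduction

### 1.1. Contact with a state constraint

The maximum principle for a state constrained problem involves a measure carried by the times at which the constraint is active. With a permanent control, the trajectory typically follows boundary arcs, along which this measure has a density. Much depends on the *order* of the constraint, that is, the number of time differentiations needed for the control to appear [10]. Hager [9] proved Lipschitz regularity of the multiplier for convex first-order problems. Robbins [13] showed that contacts may accumulate at order three. Higher orders are usually studied assuming finitely many junctions (see, *e.g.*, [4]). Such finiteness has recently been proved for a collision avoidance problem [11].

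### 1.2. The bouncing trajectory phenomenon

Bourdin and Dhar [5] found a different behavior when the control can be modified only at finitely many sampling times. Under suitable hypotheses, an admissible trajectory then touches the boundary finitely many times, and the measure is a finite sum of atoms.

### 1.3. Sampled-data controls on time scales

In the framework of Bourdin and Trélat [6], the sampling times form an arbitrary closed set $\mathbb T_1$. Bettiol and Bourdin [3] established the state constrained maximum principle in that framework, and observed bouncing in an example with finitely many sampling times. Their theorem covers intervals, finite sets, and everything in between, including Cantor sets. This raises a question which, to our knowledge, has not been considered: *which time scales allow an optimal trajectory to slide on the boundary, and which force it to bounce?*

### 1.4. Contributions of the present paper

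One might expect sliding to be possible whenever $\mathbb T_1$ has positive measure. For the regular nonflat extremals of Definition 3.1, we show that this is true for order one and false in general. Theorem 3.2 and Corollary 3.3 give the exact condition, for every order and every time scale, without assumptions on the structure of the contact set. In contrast with [5], the obstruction comes from optimality: admissible trajectories may slide when these extremals cannot (Remark 4.2).

The mechanism is that freezing the control for a time $\ell$ interrupts a boundary arc for a time of order $\ell^{3/(k+2)}$, which is much longer than $\ell$ when $k\ge2$. Theorem 3.4 makes this precise for nonlinear extremals close to a boundary arc with positive multiplier. For $k=1$, Theorem 3.6 bounds the porosity of $\mathbb T_1$ at accumulation points of bounces. It extends the finiteness of the number of bounces to some uncountable time scales.

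We borrow several tools. The change of costate in Section 5.1 is classical [4, 10]. The last step of Appendix A is a local energy argument of the kind used by Bernis [2] to prove compactness of supports, a phenomenon going back to [1, 7]. The compactness and iteration scheme around it is standard in regularity theory.

### 1.5. Organization of the paper

Section 2 introduces $k$-dense points. Section 3 states the results, and Section 4 applies them to Cantor sets. Section 5 contains the local estimates, from which the theorems are deduced in Section 6. One lemma is proved in Appendix A.

## 2. Basics on the gaps of a time scale

Throughout, the state evolves in continuous time on $[a,b]$, and $\mathbb T_1$ is a closed subset of $[a,b]$ containing $a$ and $b$. Lebesgue measure is denoted by $|\cdot|$. A *gap* is a component $(\alpha,\beta)$ of $[a,b]\setminus\mathbb T_1$. A *block* is a compact interval with endpoints in $\mathbb T_1$. A point is *right-dense* (*left-dense*) if $\mathbb T_1$ accumulates at it from the right (left).

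### 2.1. Dense points of order $k$

Let $\mu(t)$ be the length of the gap containing $t$, with $\mu(t)=0$ if there is none. Set
$$\Gamma(A):=\int_A\mu(t)^2\,dt,\qquad \Gamma_r(s):=\Gamma((s-r,s+r)).$$
For a block $J$, the number $\Gamma(J)$ is the sum of the cubes of the lengths of its gaps. Note that
$$\ell^3\le\Gamma_r(s)\quad\text{if }(s-r,s+r)\text{ contains an interval of length $\ell$ lying in a gap.}\tag{2.1}$$

**Definition 2.1.** Let $k\ge1$. A point $s\in(a,b)$ is *$k$-dense* if $\Gamma_r(s)=o(r^{k+2})$ as $r\to0$. These points form a Borel subset $\mathrm D_k$ of $\mathbb T_1$.

**Lemma 2.2.** *If the sum over all gaps $\sum_G|G|^{3/(k+2)}$ is finite, then almost every point of $\mathbb T_1$ is $k$-dense. This always holds for $k=1$.*

*Proof.* Put $p=3/(k+2)$. The function $w$ equal to $\mu^{p-1}$ on the gaps and to $0$ elsewhere is integrable. Let $s$ be a density point of $\mathbb T_1$ and a Lebesgue point of $w$. For small $r$, the gaps meeting $(s-r,s+r)$ lie in $(s-2r,s+2r)$. Summing over them,
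$$\Gamma_r(s)\le\sum|G|^3\le\Big(\sum|G|^p\Big)^{k+2}\le\Big(\int_{s-2r}^{s+2r}w\Big)^{k+2}=o(r^{k+2}).\qquad\square$$

The *right porosity* at a right-dense point $s$ is
$$\operatorname{por}(s):=\limsup\frac{\beta-\alpha}{\alpha+\beta-2s},$$
taken over gaps $(\alpha,\beta)$ tending to $s$ from the right. It is $0$ if there are no such gaps. This is a reparametrization of the usual notion [14].

### 2.2. The averaging operator

For an integrable function $w$, let $\mathbb Ew$ equal the mean of $w$ over $(\alpha,\beta)$ on $[\alpha,\beta)$, for each gap, and equal $w$ elsewhere. Sampled-data controls are the bounded functions with $u=\mathbb Eu$. On a block, $\mathbb E$ preserves integrals, is a contraction of $L^1$, and is an orthogonal projection of $L^2$.

**Lemma 2.3.** *Let $w$ be bounded on a block $J$, and of class $C^1$ with $|\dot w|\le M$ on its gaps. Then $w=\mathbb Ew+\dot B$, where $B$ is Lipschitz and $|B|\le M\mu^2$. If moreover $\dot w\ge m>0$ on all these gaps, or $\dot w\le-m<0$ on all of them, then $|\int_JB|\ge m\Gamma(J)/12$.*

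*Proof.* The function $B(t)=\int_{\min J}^t(w-\mathbb Ew)$ vanishes on $J\cap\mathbb T_1$ and satisfies $\ddot B=\dot w$ on the gaps. This gives the first bound. The second follows from $\int_\alpha^\beta B=-\frac12\int_\alpha^\beta\dot w(t)(t-\alpha)(\beta-t)\,dt$. $\square$

## 3. Main results and comments

### 3.1. The problem and its regular extremals

We consider the problem of [3] in Bolza form, with one scalar state constraint:
$$\begin{array}{ll}\text{minimize}& g(x(a),x(b))+\int_a^bL(x(t),u(t),t)\,dt,\\[2pt]
\text{subject to}& x\in \mathrm{AC}([a,b],\mathbb R^n),\quad u=\mathbb Eu\in L^\infty([a,b],\mathbb R^m),\\[2pt]
&\dot x=f(x,u,t),\quad u(t)\in U,\quad\psi(x(a),x(b))\in S,\\[2pt]
& y(t):=h(x(t),t)\le0\quad\text{for all }t\in[a,b].\end{array}\tag{P}$$
Set $h^{(0)}=h$ and $h^{(i+1)}=\langle\nabla_xh^{(i)},f\rangle+\partial_th^{(i)}$. We assume:

- **(H1)** the data are of class $C^\infty$, and $U$ and $S$ are nonempty, closed and convex;
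- **(H2)** the functions $h^{(0)},\dots,h^{(k-1)}$ do not depend on $u$.

Put $\kappa:=-h^{(k+1)}$. Then $y\in W^{k,\infty}$ and $y^{(k)}=h^{(k)}(x,u,t)$. On the gaps, $y^{(k+1)}=-\kappa(x,u,t)$. The *contact set* is $Z:=\{t: y(t)=0\}$. We denote by $K$ its set of condensation points. Thus $K$ is perfect or empty, and $Z\setminus K$ is countable.

Let $H(x,u,q,t)=\langle q,f(x,u,t)\rangle-L(x,u,t)$. Consider a solution of (P) at whose endpoints $\psi$ is submersive. In the normal case, [3, Thm. 3.7 and Rem. 3.16] provide a right-continuous costate $q$ of bounded variation and a finite measure $\eta\ge0$ such that
$$dq=-\nabla_xH\,dt+\nabla_xh\,d\eta\ \text{ on }(a,b],\qquad\operatorname{supp}\eta\subset Z.\tag{3.1}$$
If $u$ is interior to $U$, the Hamiltonian conditions of that theorem give
$$\mathbb E[\nabla_uH(x,u,q,\cdot)]=0\quad\text{a.e.}\tag{3.2}$$
We use the following form of the strengthened Legendre condition.

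- **(L)** The control takes its values in a compact convex set $V\subset\operatorname{int}U$, and $\nabla^2_{uu}H(x(t),v,q(t),t)$ is negative definite, uniformly in $(t,v)\in[a,b]\times V$.

Under (3.2) and (L), $u(t)$ is almost everywhere the unique maximizer over $V$ of $v\mapsto\mathbb E[H(x,v,q,\cdot)](t)$. We always use this representative. The operator $\mathbb E$ preserves right-continuity and the existence of left limits. It also preserves the left limit at a left-dense point. By uniqueness of the maximizer, $u$ is therefore right-continuous with left limits. It is continuous at each point which is left-dense, right-dense and not an atom of $\eta$. By right-continuity, (3.2) holds everywhere on $[a,b)$, so $\nabla_uH=0$ at every right-dense point.

**Definition 3.1.** A *regular extremal of order $k$* is a quadruple $(x,u,q,\eta)$, with $(x,u)$ admissible, which satisfies (3.1), (3.2), (L) and
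$$\nabla_uh^{(k)}(x(s),u(s^\pm),s)\ne0\quad\text{for all }s\in Z.$$
It is *nonflat* if $\kappa(x(s),u(s^\pm),s)\neq0$ for all $s\in Z$.

Condition (L) is automatic if $U=\mathbb R^m$, $f$ is affine in $u$ and $\nabla^2_{uu}L$ is positive definite. On a permanent boundary arc one has $\kappa=\langle\nabla_uh^{(k)},\dot u\rangle$. For a scalar control, nonflatness there just means $\dot u\ne0$.

Our converse results use the following problem, with state $x=(y,\dot y,\dots,y^{(k-1)})$, free endpoints, $U=\mathbb R$ and a parameter $\kappa_0\in\mathbb R$:
$$\text{minimize }\int_a^b\Big(\tfrac12(u-\kappa_0t)^2-y\Big)dt,\qquad y^{(k)}=u-\kappa_0t,\quad u=\mathbb Eu,\quad y\le0.\tag{M}$$
Here $\kappa\equiv\kappa_0$. For $\kappa_0=0$ the solution is $y\equiv0$ on every time scale, so nonflatness cannot be dropped below.

### 3.2. The sliding criterion and comments

**Theorem 3.2 (Sliding criterion).** *Let $k\ge1$ and let $\mathbb T_1$ be arbitrary.*

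*(i) Assume (H1)–(H2). Every regular nonflat extremal of order $k$ satisfies*
$$|Z\setminus\mathrm D_k|=0,$$
*and the nonatomic part of $\eta$ is absolutely continuous. Moreover, every $s\in Z$ outside a countable set is right-dense and satisfies*
$$\liminf_{t\downarrow s,\ t\in\mathbb T_1}\frac{\Gamma([s,t])}{(t-s)^{k+2}}<+\infty.\tag{3.3}$$

*(ii) For $\kappa_0\neq0$, Problem (M) has solutions. Each one belongs to a regular nonflat extremal of order $k$, for which the nonatomic part of $\eta$ is Lebesgue measure on $Z$. Choose any solution for each $\kappa_0$, with contact set $Z_{\kappa_0}$. Then every $s\in\mathrm D_k$ belongs to $Z_{\kappa_0}$ for all sufficiently small $|\kappa_0|$, and*
$$|Z_{\kappa_0}\,\triangle\,\mathrm D_k|\to0\quad\text{as }\kappa_0\to0,\ \kappa_0\ne0.$$

The following characterization is an immediate consequence.

**Corollary 3.3.** *For given $\mathbb T_1$ and $k$, the following are equivalent:*

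1. *some problem (P) satisfying (H1)–(H2) has an optimal regular nonflat extremal of order $k$ with $|Z|>0$;*
2. *some such problem has an optimal regular nonflat extremal of order $k$ whose measure $\eta$ is not purely atomic;*
3. *$|\mathrm D_k|>0$.*

The next result shows that the same quantity governs contact in general nonlinear problems.

**Theorem 3.4 (Persistence of boundary arcs).** *Assume (H1)–(H2). Let $(x^*,u^*,q^*,\eta^*)$ be a regular extremal of order $k$ with permanent control, that is, for the time scale $[a,b]$. Suppose that $\eta^*$ has a continuous positive density on $[c,d]\subset(a,b)$, and let $[c',d']\subset(c,d)$. There exist $\varepsilon,C>0$ and, for each $r_0>0$, a number $\rho>0$ with the following property. Consider any time scale and any regular extremal on it such that*
$$\|x-x^*\|+\|u-u^*\|+\|q-q^*\|+|\eta((c,t])-\eta^*((c,t])|\le\rho\quad\text{on }[c,d].\tag{3.4}$$

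*(i) If $s\in[c',d']$ and $\Gamma_r(s)\le\varepsilon r^{k+2}$ for all $r\le r_0$, then $s\in Z$.*

*(ii) If $\kappa(x^*,u^*,t)\ne0$ on $[c,d]$, then $K\cap[c',d']\subset\mathbb T_1$, and $\Gamma([s,t])\le C(t-s)^{k+2}$ for all $s<t$ in $K\cap[c',d']$.*

**Remark 3.5.** In the situation of (ii), suppose that $\mathbb T_1$ has a single gap, of small length $\ell$, centered at a fixed point of $(c',d')$. By (i), every time of $[c',d']$ at distance at least $(\ell^3/\varepsilon)^{1/(k+2)}$ from the gap is a contact time. By (ii), the gap lies in an interval of length at least $(\ell^3/C)^{1/(k+2)}$ containing only countably many contact times. The arc is thus interrupted for a time comparable to $\ell^{3/(k+2)}$. For Problem (M), condition (3.4) holds as soon as all gaps are short enough (Remark 6.1).

Now let $k=1$, so that $\kappa$ is the value of $-\ddot y$ under a frozen control. Let $\mathcal D$ be the derivative of $\nabla_uH$ along $\dot x=f$, $\dot q=-\nabla_xH$, $\dot u=0$, and set
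$$\kappa_*:=\kappa+\big\langle\nabla_uh^{(1)},(\nabla^2_{uu}H)^{-1}\mathcal D\big\rangle.$$
This function of $(x,u,q,t)$ is the value of $-\ddot y$ along an unconstrained extremal with permanent control.

**Theorem 3.6 (Accumulation of bounces).** *Assume (H1)–(H2) with $k=1$, and consider a regular extremal. Let $s$ be the limit of a strictly decreasing sequence of contact times. Evaluate $\kappa$ and $\kappa_*$ at $(x(s),u(s),q(s),s)$. If $\kappa>0$, then $s$ is right-dense and*
$$\kappa\operatorname{por}(s)^2\le\kappa_*.$$
*The symmetric statement holds for increasing sequences, with left limits and left porosity.*

**Remark 3.7.** We do not treat active control constraints, several state constraints, or problems that violate (L), such as the min-max example of [3].

## 4. Application to Cantor time scales

For $0<\lambda\le1/3$, construct $\mathcal C_\lambda\subset[0,1]$ as follows. At step $j\ge1$, remove an open interval of length $\lambda^j$ from the middle of each of the $2^{j-1}$ remaining intervals. Then $\mathcal C_{1/3}$ is the middle-third set, and $|\mathcal C_\lambda|>0$ for $\lambda<1/3$. The Smith–Volterra–Cantor set is $\mathcal C_{1/4}$, of measure $1/2$. In this section, all extremals are regular and nonflat of order $k$.

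### 4.1. A critical order for fat Cantor sets

**Proposition 4.1.** *Let $\mathbb T_1=\mathcal C_\lambda$ with $\lambda<1/3$, and put $k_*=3\log_2(1/\lambda)-2$.*

1. *If $k<k_*$, the solutions of (M) satisfy $|Z_{\kappa_0}|\to|\mathcal C_\lambda|$ as $\kappa_0\to0$, $\kappa_0\neq0$.*
2. *If $k\ge k_*$, every extremal has $|Z|=0$ and a purely atomic measure $\eta$.*
3. *If $k>k_*$, every extremal has a countable contact set.*

*For the Smith–Volterra–Cantor set, $k_*=4$.*

*Proof.* We have $\lambda^{3j}=2^{-j(k_*+2)}$. If $k<k_*$, then $\sum2^j\lambda^{3j/(k+2)}$ converges, and Lemma 2.2 and Theorem 3.2(ii) apply.

Every $s\in\mathcal C_\lambda$ lies in an interval of length at most $r=2^{1-j}$ that contains a gap of step $j$. Thus $\Gamma_r(s)\ge(r/2)^{k_*+2}$, and $\mathrm D_k$ is empty if $k\ge k_*$.

Finally, let $s<t$ be points of $\mathcal C_\lambda$, first separated at step $j$. Then $t-s\le2^{1-j}$, so $\Gamma([s,t])\ge((t-s)/2)^{k_*+2}$. If $k>k_*$, no point satisfies (3.3). $\square$

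**Remark 4.2.** For $\kappa_0>0$ and every $k$, Problem (M) on $\mathcal C_{1/4}$ has *admissible* trajectories that slide. Let $G=(\alpha,\beta)$ be a gap of length $\ell$. The construction intervals starting at $\beta$ provide points $\beta=t_0<\dots<t_{k+1}\le\beta+\ell/2$ of $\mathcal C_{1/4}$, with mutual distances comparable to $\ell$. Choose $c_i=O(\ell)$ so that
$$-\frac{\kappa_0}{(k+1)!}\big[(t-\alpha)_+^{k+1}-(t-\beta)_+^{k+1}\big]+\sum_{i=0}^kc_i(t-t_i)_+^k$$
vanishes for $t\ge t_k$. This function is $O(\ell^{k+1})$, and it is nonpositive up to a distance comparable to $\ell$ beyond $\beta$. Subtracting an $O(\ell^{k+1})$ multiple of the normalized B-spline with knots $t_0,\dots,t_{k+1}$ (see [8]) makes it nonpositive everywhere.

The result $y_G$ is supported in $[\alpha,\beta+\ell/2]$ and has $y_G^{(k)}=O(\ell)$. Its derivative of order $k+1$ equals $-\kappa_0$ on $G$ and $0$ on the other gaps. Hence $\sum_Gy_G$ is admissible, and it vanishes on a set of measure at least $1/4$.

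### 4.2. Finitely many bounces on the middle-third set

**Proposition 4.3.** *Let $\mathbb T_1=\mathcal C_{1/3}$. Every extremal has a purely atomic measure $\eta$, and $Z$ is countable if $k\ge2$. If $k=1$ and*
$$\kappa>\max(9\kappa_*,0)$$
*on both sides of each contact time, then $Z$ is finite. The constant $9$ cannot be lowered.*

*Proof.* The first two claims follow from Theorem 3.2(i), since $|\mathcal C_{1/3}|=0$ and $\Gamma([s,t])\ge((t-s)/3)^3$ on blocks.

A right-dense point lies in the left third of infinitely many construction intervals. The middle thirds of these intervals show that its right porosity is at least $1/3$. The same holds on the left. By Theorem 3.6, the compact set $Z$ has no accumulation point, so it is finite.

For optimality we use the dynamics and cost of (M) with $k=1$, for which $\kappa_*=1$. Fix $0<\varepsilon\le1/10$. For $\tau\in[1/3,2/3]$, let $\eta$ have mass $\varepsilon3^{-j}$ at $\tau3^{-j}$ for each $j\ge0$. Put $q(t)=\eta([0,t])-t$ and
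$$W(t)=-\int_0^tq=\frac{t^2}2-\varepsilon\sum_{j\ge0}3^{-j}(t-\tau3^{-j})_+.$$
On $[0,1]$ we have $W(t/3)=W(t)/9$ and $(1-9\varepsilon)t^2\le2W(t)\le t^2$. By the intermediate value theorem, we can choose $\tau\in(1/3,2/3)$ with
$$(2/3-\tau)\sqrt{W(1/3)}=(\tau-1/3)\sqrt{W(2/3)}.$$
Define $\sqrt{\kappa_0}=3\big(\sqrt{2W(1/3)}+\sqrt{2W(2/3)}\big)$, so that $9(1-9\varepsilon)\le\kappa_0\le9$.

Take $u=\mathbb E(q+\kappa_0t)$ and $y(0)=0$. Then $y=-W$ on $\mathcal C_{1/3}$ and $\ddot y=-\kappa_0$ on the gaps. Consequently $y(t)=-\kappa_0(t-\tau3^{-j})^2/2$ on the gap $3^{-j}(1/3,2/3)$. Every other gap satisfies $\beta-\alpha\le\alpha/6$, and on it
$$-y\ge\min(W(\alpha),W(\beta))-\frac{\kappa_0(\beta-\alpha)^2}8\ge\frac{\alpha^2}{20}-\frac{\alpha^2}{32}>0.$$
Thus $(y,u,q,\eta)$ is an extremal whose costate has infinitely many jumps. By convexity it is optimal for its endpoints. Finally, $\kappa_0\to9$ as $\varepsilon\to0$. $\square$

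## 5. Preliminaries for the proofs of the main results

### 5.1. A change of costate

Consider a regular extremal and a time $c\in[a,b)$, with $c=a$ unless stated otherwise. For $t\ge c$ define
$$\theta_1(t)=\eta((c,t]),\qquad\theta_{i+1}(t)=-\int_c^t\theta_i,\qquad\theta=\theta_k,\qquad\pi=q-\sum_{i=1}^k\theta_i\nabla_xh^{(i-1)}.$$
Put $z=(x,\pi,t)$ and $P=(z,u,\theta)$, and let
$$\mathcal H(P)=H(x,u,\pi,t)+\theta h^{(k)}(x,u,t),\qquad\Phi=(f,-\nabla_x\mathcal H,1).$$
By (H2), $\nabla_uH(x,v,q,t)=\nabla_u\mathcal H(z,v,\theta)$ for every $v$. Moreover,
$$\frac d{dt}\nabla_xh^{(i-1)}=\nabla_xh^{(i)}-\nabla_xf^\top\nabla_xh^{(i-1)},$$
so the sum in $d\pi$ telescopes. We obtain
$$\dot z=\Phi(P),\qquad\mathbb E[\nabla_u\mathcal H(P)]=0,\qquad\theta^{(k)}=(-1)^{k-1}\eta.\tag{5.1}$$

Call $P_0=(z_0,u_0,\theta_0)$ a *sliding point* if, at $P_0$,
$$\nabla_u\mathcal H=0,\qquad h^{(k)}=0,\qquad A:=\nabla^2_{uu}\mathcal H<0,\qquad\xi:=\nabla_uh^{(k)}\ne0.$$
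Set $\gamma=-\langle\xi,A^{-1}\xi\rangle>0$. By the implicit function theorem, the two equations above are equivalent near $P_0$ to $(u,\theta)=(\hat u(z),\hat\theta(z))$, with $\hat u,\hat\theta$ smooth. Define
$$\hat\Phi(z)=\Phi(z,\hat u(z),\hat\theta(z)),\qquad\Lambda_0=\hat\theta,\qquad\Lambda_{i+1}=\langle\nabla\Lambda_i,\hat\Phi\rangle,\qquad\nu=(-1)^{k-1}\Lambda_k.$$
On a permanent boundary arc, $\nu(z)$ is the density of the multiplier.

### 5.2. Comparison with a permanent boundary arc

Fix a sliding point $P_0$. In this subsection and the next, the constants, including the smallness required of $\omega$, depend only on $P_0$ and the data. They do not depend on the time scale.

Suppose that $\|P-P_0\|\le\omega$ on an interval $I$. Since $t$ is a component of $P$, we have $|I|\le2\omega$. Given $s\in I\cap\mathbb T_1$, solve $\dot{\bar z}=\hat\Phi(\bar z)$ with $\bar z(s)=z(s)$, and set
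$$\bar u=\hat u(\bar z),\qquad\bar\theta=\hat\theta(\bar z),\qquad\varphi=\theta-\bar\theta.$$
For small $\omega$, the curve $\bar P=(\bar z,\bar u,\bar\theta)$ is defined on $I$, has bounded derivative, and stays within $C\omega$ of $P_0$. By (5.1),
$$\varphi^{(k)}=(-1)^{k-1}\big(\eta-\nu(\bar z)\,dt\big),\qquad|\nu(\bar z)-\nu(z_0)|\le C\omega.\tag{5.2}$$

**Lemma 5.1.** *There is $C$ such that, for all small $\omega$ and all blocks $J$ with $s\in J\subset I$,*
$$\|\mathbb Ey^{(k)}-\gamma\mathbb E\varphi\|_{L^1(J)}\le C\big(\omega\|\varphi\|_{L^1(J)}+\Gamma(J)\big),\tag{5.3}$$
$$\|z(t)-\bar z(t)\|\le C\big(\|\varphi\|_{L^1(J)}+\Gamma(J)\big)\quad\text{for }t\in J\cap\mathbb T_1.\tag{5.4}$$

*Proof.* Put $\zeta=z-\bar z$, $v=u-\mathbb E\bar u$ and $R=\|\zeta\|+\|v\|+|\varphi|$. Note that $v=\mathbb Ev$. We write $\|\cdot\|_1$ for the norm of $L^1(J)$. For $F\in\{\Phi,\nabla_u\mathcal H,h^{(k)}\}$,
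$$F(P)-F(\bar P)=DF(P_0)(\zeta,v,\varphi)+O(\omega R)+e_F,\qquad e_F:=F(\bar z,\mathbb E\bar u,\bar\theta)-F(\bar P).$$
The term $e_F$ vanishes a.e. on $\mathbb T_1$. On a gap with midpoint $\tau$, it equals $\partial_uF(\bar P(\tau))(\mathbb E\bar u-\bar u)+O(\mu^2)$, and the first summand has mean zero. Thus
$$e_F=O(\mu),\qquad\mathbb Ee_F=O(\mu^2).$$
Taking $F=\Phi$ and integrating from $s$ gives
$$\|\zeta(t)\|\le C\big(\|R\|_1+\Gamma(J)+\mu(t)^2\big)\quad\text{on }J.\tag{5.5}$$
Hence $\|\zeta\|_1\le C(\omega\|R\|_1+\Gamma(J))$.

Now take $F=\nabla_u\mathcal H$ and $F=h^{(k)}$, which both vanish at $\bar P$, and apply $\mathbb E$. By (5.1),
$$\|Av+\xi\,\mathbb E\varphi\|_1+\|\mathbb Ey^{(k)}-\langle\xi,v\rangle\|_1\le C\big(\omega\|R\|_1+\Gamma(J)\big).\tag{5.6}$$
It follows that $\|R\|_1\le C(\|\varphi\|_1+\omega\|R\|_1+\Gamma(J))$. For small $\omega$ this gives $\|R\|_1\le C(\|\varphi\|_1+\Gamma(J))$. Inserting this bound in (5.5) proves (5.4). Inserting it in (5.6) and eliminating $v$ proves (5.3). $\square$

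### 5.3. The gaps between two contact times

Let $K^\circ$ be the set of points at which $K$ accumulates from both sides and which are not atoms of $\eta$. Then $Z\setminus K^\circ$ is countable and $K^\circ$ is dense in $K$. The nonatomic part of $\eta$ is its restriction to $K^\circ$. Since $K$ has no isolated point and $y\in C^{k-1}$,
$$y=\dot y=\dots=y^{(k-1)}=0\quad\text{on }K.\tag{5.7}$$

Suppose that $\kappa\ne0$ at the contact times of an open interval $I$. Then $K\cap I\subset\mathbb T_1$, because all derivatives of $y$ would vanish at a point of $K$ inside a gap. Therefore each $s\in K^\circ\cap I$ is left-dense and right-dense, and $P$ is continuous at $s$. Differentiating (5.7) gives $h^{(k)}=0$ at $s$. Consequently,
$$P\text{ is continuous at $s$ and $P(s)$ is a sliding point, for all }s\in K^\circ\cap I.\tag{5.8}$$

**Proposition 5.2.** *Let $P_0$ be a sliding point at which $\kappa\neq0$. There exist $\omega,C>0$ such that, if a regular extremal on any time scale satisfies $\|P-P_0\|\le\omega$ on an open interval $I$, then:*

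*(i) $K\cap I\subset\mathbb T_1$, and $\Gamma([s,t])\le C(t-s)^{k+2}$ for all $s<t$ in $K\cap I$;*

*(ii) the nonatomic part of $\eta$ on $I$ is $\nu(z(t))\mathbf 1_Z(t)\,dt$.*

*Proof.* For small $\omega$, the function $\kappa$ has constant sign on $I$ and is bounded away from zero. So $K\cap I\subset\mathbb T_1$, and (5.8) gives
$$(u,\theta)=(\hat u(z),\hat\theta(z))\quad\text{on }K^\circ\cap I.\tag{5.9}$$
Let $s<t$ belong to $K^\circ\cap I$. Put $J=[s,t]$, and let $\varphi$ be associated with $s$ as in Section 5.2.

*Step 1: for $k\ge2$, the gaps are controlled by $\varphi$.* By (5.7), $\int_J(\tau-s)y^{(k)}(\tau)\,d\tau=0$. Write $y^{(k)}=\mathbb Ey^{(k)}+\dot B$ as in Lemma 2.3. Integration by parts gives $\int_JB=\int_J(\tau-s)\mathbb Ey^{(k)}\,d\tau$. By Lemma 2.3 and (5.3),
$$\Gamma(J)\le C|J|\big(\|\varphi\|_{L^1(J)}+\Gamma(J)\big).$$
Since $|J|\le2\omega$, for small $\omega$ we get
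$$\Gamma(J)\le C|J|\,\|\varphi\|_{L^1(J)}.\tag{5.10}$$

*Step 2: we show that*
$$\theta_1=(-1)^{k-1}\Lambda_{k-1}(z)\quad\text{on }K^\circ\cap I.\tag{5.11}$$
For $k=1$ this is (5.9). For $k\ge2$, combining (5.9), (5.4) and (5.10) gives
$$|\varphi(t)|=|\hat\theta(z(t))-\hat\theta(\bar z(t))|\le C\int_s^t|\varphi|.\tag{5.12}$$
Since $s$ is not an atom, $\varphi^{(k-1)}$ is continuous at $s$. So $\varphi$ has a Taylor expansion of order $k-1$ there. Suppose that it has a first nonzero term, of degree $j$. Then the left side of (5.12) is comparable to $(t-s)^j$, while the right side is $O((t-s)^{j+1})$. This is impossible as $t\downarrow s$ in $K^\circ$. Hence
$$\varphi(s)=\dots=\varphi^{(k-1)}(s)=0,\tag{5.13}$$
and the last equality is (5.11) at $s$.

*Step 3: conclusion.* Since $z$ is Lipschitz, (5.11) gives $\eta(J)\le C|J|$. For $k\ge2$, (5.2) and (5.13) then yield $|\varphi|\le C|J|^k$ on $J$, and (5.10) gives $\Gamma(J)\le C|J|^{k+2}$. For $k=1$ this inequality is trivial. By density it extends to endpoints in $K\cap I$, which proves (i).

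The bound $\eta(J)\le C|J|$ also shows that $\eta$ is absolutely continuous on $K^\circ\cap I$. Its density there is a.e. the derivative of $\theta_1$. At points of $K^\circ\cap I$ we have $\dot z=\hat\Phi(z)$, by (5.8) and (5.9). Differentiating (5.11) along $K^\circ$ proves (ii). $\square$

### 5.4. A sufficient condition for contact

The following lemma is proved in Appendix A.

**Lemma 5.3.** *Given $k\ge1$ and $\gamma,\nu_0,M>0$, there exist $\delta,\varepsilon>0$ such that the following holds on every time scale. Let $I=(s-r_0,s+r_0)\subset[a,b]$ with $r_0\le1$. Let $y\in W^{k,\infty}(I)$, let $\varphi,\bar\nu\in L^\infty(I)$, and let $\eta\ge0$ be a finite measure on $I$. Assume that:*

*(a) $y\le0$, $y=0$ on $\operatorname{supp}\eta$, and $y$ is $C^{k+1}$ with $|y^{(k+1)}|\le M$ on the gaps;*

*(b) $\varphi^{(k)}=(-1)^{k-1}(\eta-\bar\nu\,dt)$ and $|\bar\nu-\nu_0|\le\varepsilon$;*

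*(c) $\|\mathbb Ey^{(k)}-\gamma\mathbb E\varphi\|_{L^1(J)}\le\varepsilon\|\varphi\|_{L^1(J)}+M\Gamma(J)$ for all blocks $J$ with $s\in J\subset I$;*

*(d) $\Gamma_r(s)\le\varepsilon r^{k+2}$ for all $r\le r_0$;*

*(e) $\int_I\varphi^2\le\delta^2r_0^{2k+1}$.*

*Then $s\in\operatorname{supp}\eta$, and hence $y(s)=0$.*

## 6. Proofs of the main results

### 6.1. Proof of Theorem 3.2(i)

By (5.8), each $s\in K^\circ$ has a neighborhood $I$ on which Proposition 5.2 applies, with $P_0=P(s)$. This gives (3.3) on $K^\circ$. Countably many such neighborhoods cover $K^\circ$, so the nonatomic part of $\eta$ is absolutely continuous.

Almost every $s\in Z$ belongs to $K^\circ$ and is a density point of $K$. Fix such a point, and let $(J_i)$ be the components of $\mathbb R\setminus K$ that meet $(s-r,s+r)$. For small $r$ their closures lie in $(s-2r,s+2r)\subset I$, and $\sum|J_i|=o(r)$. Since $\mu=0$ on $K$, Proposition 5.2(i) gives
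$$\Gamma_r(s)\le\sum_i\Gamma(J_i)\le C\sum_i|J_i|^{k+2}\le C\Big(\sum_i|J_i|\Big)^{k+2}=o(r^{k+2}).$$
Thus $s\in\mathrm D_k$. $\square$

### 6.2. Proof of Theorem 3.2(ii)

#### 6.2.1. Solutions and multipliers

First allow controls in $L^2$. Problem (M) then consists in minimizing $\frac12\|y^{(k)}\|_{L^2}^2+\|y\|_{L^1}$ over the nonpositive functions in a closed affine subspace of $H^k(a,b)$. This functional is convex, continuous and coercive. Subtracting a large constant from any element of the subspace gives a strictly negative element. Hence minimizers exist and Slater's condition holds in $C([a,b])$.

For any minimizer, the convex multiplier rule [12, Sect. 8.3] gives a measure $\eta\ge0$, carried by $Z$, such that
$$\int_a^by^{(k)}w^{(k)}dt+\int_{[a,b]}w\,(d\eta-dt)=0\quad\text{for all }w\in H^k\text{ with }w^{(k)}=\mathbb Ew^{(k)}.$$
Put $q_1(t)=\eta([a,t])-(t-a)$ and $q_{i+1}(t)=-\int_a^tq_i$. The second integral equals
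$$\sum_{i=1}^kq_i(b)w^{(i-1)}(b)-\int_a^b q_kw^{(k)}.$$
Therefore $q(b)=0$ and
$$\eta([a,b])=b-a,\qquad\mathbb Ey^{(k)}=\mathbb Eq_k,\qquad q_k^{(k)}=(-1)^{k-1}(\eta-dt).\tag{6.1}$$
In particular, $u=\mathbb E(q_k+\kappa_0t)$ is bounded. So the minimizers are exactly the solutions of (M), and $(x,u,q,\eta)$ is a regular extremal, nonflat when $\kappa_0\ne0$.

In this problem $\hat\theta=-\pi_k$, $\dot\pi_1=-1$ and $\dot\pi_{i+1}=-\pi_i$, so $\nu\equiv1$. By Proposition 5.2(ii), the nonatomic part of $\eta$ is $\mathbf 1_Z\,dt$.

The control $\mathbb E(\kappa_0t)$ gives $|y^{(k)}|\le|\kappa_0|\max\mu$. Take zero initial data and subtract $\max y$ to obtain an admissible competitor. Comparison with it shows that the solutions satisfy
$$\|y^{(k)}\|_{L^2}+\|y\|_{L^1}\to0\quad\text{as }|\kappa_0|\max\mu\to0.\tag{6.2}$$

#### 6.2.2. Contact at a $k$-dense point

Let $s\in\mathrm D_k$, and suppose that $s\notin Z_{\kappa_0}$ along a sequence $\kappa_0\to0$. By (6.1) and Helly's theorem, a subsequence of the functions $q_k$ converges in $L^2$ to some $\varphi_0$. The function $w=(-1)^{k-1}\varphi_0^{(k-1)}$ is bounded and has a representative for which $w(t)+t$ is nondecreasing. By (6.1) and (6.2), $\mathbb E\varphi_0=0$. Thus $\Theta(t)=\int_a^t\varphi_0$ vanishes on $\mathbb T_1$.

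By (2.1), there is $\ell=\ell(r)=o(r)$ such that every subinterval of length $\ell$ of $(s-2r,s+2r)$ contains $k+1$ points of $\mathbb T_1$. By Rolle's theorem, each of $\Theta,\dots,\Theta^{(k-1)}$ has at least two zeros in such a subinterval. Hence $w$ takes both a nonnegative and a nonpositive value there.

Apply this to $[t-\ell,t]$ and $[t,t+\ell]$. Since $w(t)+t$ is nondecreasing, we get $|w|\le\ell$ on $(s-3r/2,s+3r/2)$. Integrating $k-1$ times from the zeros gives $|\varphi_0|\le\ell^k$ a.e. on $(s-r,s+r)$. Therefore
$$\int_{s-r}^{s+r}\varphi_0^2=o(r^{2k+1}).$$

Take $\delta,\varepsilon$ from Lemma 5.3 with $\gamma=\nu_0=M=1$. Fix $r_0$ so small that (d) holds and $\varphi_0$ satisfies (e) strictly. Far enough along the subsequence, $\varphi=q_k$ satisfies (e), and (a)–(c) hold by (6.1). So $s\in Z_{\kappa_0}$, a contradiction.

Dominated convergence now gives $|\mathrm D_k\setminus Z_{\kappa_0}|\to0$, while $|Z_{\kappa_0}\setminus\mathrm D_k|=0$ by part (i). $\square$

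**Remark 6.1.** Fix $\kappa_0$ and let $\max\mu\to0$. By (6.2), $x\to0$ uniformly and $\mathbb Eq_k\to0$ in $L^2$. Since the variation of $q_k$ stays bounded, $q_k\to0$ in $L^1$, and so $q_1\to0$ in distributions. As $q_1(t)+t$ is monotone and bounded, $q\to0$ locally uniformly in $(a,b)$, and so does $u-\kappa_0t$. Thus (3.4) eventually holds for the reference extremal $(0,\kappa_0t,0,dt)$.

### 6.3. Proof of Theorem 3.4

Construct $P$ and $P^*$ as in Section 5.1, starting from the time $c$. For $\rho\le1$, (3.4) gives $\|P-P^*\|\le C\rho$ on $[c,d]$.

The reference constraint is active on $[c,d]$. So $P^*$ is continuous on $(c,d)$ and its values there are sliding points. Fix $t_0\in[c',d']$ and put $P_0=P^*(t_0)$. Near $t_0$ we have $\dot z^*=\hat\Phi(z^*)$ and $\theta^*=\hat\theta(z^*)$. Hence $\nu_0:=\nu(z^*(t_0))$ is the density of $\eta^*$ at $t_0$, and it is positive.

Let $M$ bound both $|\kappa|$ near $P_0$ and the constant in (5.3). Take $\delta,\varepsilon$ from Lemma 5.3. Then take $\omega$ so small that (5.2) and (5.3) imply (b) and (c). Choose $r_1\le1$ with $\|P^*-P_0\|\le\omega/2$ on $I=(t_0-2r_1,t_0+2r_1)\subset(c,d)$. For small $\rho$ we have $\|P-P_0\|\le\omega$ on $I$.

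Let $|s-t_0|<r_1$, and suppose that $s$ satisfies the hypothesis of (i). Then $s\in\mathbb T_1$. The curves $\bar z$ and $z^*$ solve the same equation and differ by $O(\rho)$ at $s$, so $|\varphi|\le C\rho$ on $I$. For small $\rho$, condition (e) therefore holds at radius $\min(r_0,r_1)$, and Lemma 5.3 gives $s\in Z$. Covering $[c',d']$ by finitely many intervals $(t_0-r_1,t_0+r_1)$ proves (i).

For (ii), take $\omega$ small enough for Proposition 5.2 as well. The finite cover then gives the inclusion, and the inequality when $t-s$ is below a fixed positive number. For larger $t-s$, the inequality follows from $\Gamma([s,t])\le(t-s)^3$ after enlarging $C$. $\square$

### 6.4. Proof of Theorem 3.6

Translate so that $s=0$. If $0$ were not right-dense, $y$ would be strictly concave on a right neighborhood of $0$, and its zeros could not accumulate there. So $0$ is right-dense, and $\nabla_u\mathcal H(P(0))=0$. The right derivative of $y$ at $0$ vanishes, so $P_0=P(0)$ is a sliding point.

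Put $\nu_0=\nu(z(0))$. Differentiating $\nabla_u\mathcal H(\bar P)=0$ and $h^{(1)}(\bar P)=0$ at $0$ gives
$$A\dot{\bar u}+\nu_0\xi+\mathcal D=0,\qquad\langle\xi,\dot{\bar u}\rangle=\kappa.$$
Hence $\gamma\nu_0=\kappa_*$.

We have $\varphi(t)=\eta((0,t])-\nu_0t+O(t^2)$. Let $N(t)=\int_0^t\eta((0,\tau])\,d\tau\ge0$. Since $P$ is right-continuous, we can apply (5.3) on $[0,t]$ with $\omega\to0$ as $t\downarrow0$ in $\mathbb T_1$. This yields
$$y(t)=\int_0^t\mathbb E\dot y=(\gamma+o(1))N(t)-\tfrac12\kappa_*t^2+o(t^2).$$
Therefore
$$0\le-2y(t)\le(\kappa_*+o(1))t^2\quad\text{as }t\downarrow0\text{ in }\mathbb T_1.\tag{6.3}$$
In particular $\kappa_*\ge0$.

Fix $0<\kappa'<\kappa$. On a gap $(\alpha,\beta)$ close enough to $0$ on its right, $-y\ge0$ and $-\ddot y\ge\kappa'$. If $\tau$ minimizes $-y$ on $[\alpha,\beta]$, then $-2y(t)\ge\kappa'(t-\tau)^2$ on that interval. With (6.3),
$$\sqrt{\kappa'}\,(\beta-\alpha)\le\sqrt{-2y(\alpha)}+\sqrt{-2y(\beta)}\le(\sqrt{\kappa_*}+o(1))(\alpha+\beta).$$
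Let the gap tend to $0$, and then let $\kappa'\to\kappa$. This proves the inequality.

The left-sided statement follows by reversing time and changing the sign of $q$, which preserves (3.1), (3.2), $\kappa$ and $\kappa_*$. $\square$

## Appendix A. Proof of Lemma 5.3

*Step 1: rescaling.* By (d), $s\in\mathbb T_1$. For $r\le r_0$ and $\tau\in(-1,1)$, put
$$Y(\tau)=r^{-2k}y(s+r\tau),\qquad\Psi(\tau)=r^{-k}\varphi(s+r\tau),$$
and let $\tilde\eta(E)=r^{-1}\eta(s+rE)$ and $\tilde\nu(\tau)=\bar\nu(s+r\tau)$. Then
$$\Psi^{(k)}=(-1)^{k-1}(\tilde\eta-\tilde\nu\,d\tau).\tag{A.1}$$
Call $r$ *good* if $\|\Psi\|_{L^2(-1,1)}\le\delta$. By (e), $r_0$ is good. Moreover, $r/2$ is good exactly when
$$\int_{-1/2}^{1/2}\Psi^2\le2^{-2k-1}\delta^2.\tag{A.2}$$

*Step 2: choice of $\delta$.* Let $\Omega=(-3/4,3/4)$. Fix $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$ and $\chi=1$ on $[-1/2,1/2]$. Put $C_k=\sum_{j=1}^k\binom kj\|\chi^{(j)}\|_\infty$. Divide $\Omega$ into equal intervals, of a length $\ell\le1$ with $C_k\ell<2^{-2k-1}$. In each of them choose $k$ disjoint closed subintervals of positive length, which we call *cells*.

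We require $\varepsilon\le\nu_0/2$. Testing (A.1) with a nonzero bump function $w\ge0$ supported in a cell gives, at a good radius,
$$\int w\,d\tilde\eta\ge\frac{\nu_0}2\int w-\delta\|w^{(k)}\|_{L^2}.$$
Fix one bump per cell, and choose $\delta$ so that all the right-hand sides are positive. At a good radius, every cell then meets $\operatorname{supp}\tilde\eta$, and hence contains a zero of $Y$.

It remains to prove that, for small $\varepsilon$, if $r$ is good then so is $r/2$. Indeed, all the radii $2^{-j}r_0$ are then good, so $\operatorname{supp}\eta$ meets every neighborhood of $s$.

*Step 3: compactness.* Suppose otherwise. Then there are data with $\varepsilon_n\to0$ and good radii $r_n\le1$ for which (A.2) fails. Let $\Omega'=[-7/8,7/8]$.

Testing (A.1) with a nonnegative cutoff bounds $\tilde\eta_n(\Omega')$. Together with the $L^2$ bound, this bounds $\Psi_n$ in $\mathrm{BV}(\Omega')$. Along a subsequence, $\Psi_n\to\Psi$ in $L^2(\Omega')$ and $\tilde\eta_n\to\tilde\eta$ weakly-$*$ on $\Omega'$.

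By (2.1) and (d), the rescaled gaps meet $(-1,1)$ in intervals of length at most $\varepsilon_n^{1/3}$. For large $n$, some rescaled block therefore contains $\Omega'$ and lies in $(-1,1)$. Denote the rescaled averaging operator by $\mathbb E_n$. On this block, Lemma 2.3, (c) and (d) give
$$Y_n^{(k)}=\gamma\Psi_n+\gamma(\mathbb E_n\Psi_n-\Psi_n)+\dot B_n+e_n,$$
$$B_n(0)=0,\qquad\|B_n\|_{L^1}\le M\varepsilon_n,\qquad\|e_n\|_{L^1}\le(2\delta+M)\varepsilon_n.$$
When $k=1$, we also have $\|B_n\|_\infty\le M\varepsilon_n^{2/3}$.

Let $\mathcal I$ denote integration from $0$. The function $\mathcal I(\mathbb E_n\Psi_n-\Psi_n)$ vanishes on the rescaled time scale. By the Cauchy–Schwarz inequality, it is bounded by $2\delta\varepsilon_n^{1/6}$. Hence
$$Y_n=\gamma\mathcal I^k\Psi_n+Q_n+o(1)\quad\text{uniformly on }\Omega',$$
where $Q_n$ is a polynomial of degree less than $k$. Since $Y_n$ has a zero in each of $k$ fixed disjoint cells, the polynomials $Q_n$ are bounded. Along a further subsequence, $Y_n\to Y$ uniformly. On $\Omega$ the limits satisfy
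$$Y^{(k)}=\gamma\Psi,\qquad\Psi^{(k)}=(-1)^{k-1}(\tilde\eta-\nu_0\,d\tau),\qquad Y\le0,\qquad\int\chi Y\,d\tilde\eta=0,$$
and $Y$ has a zero in every cell.

*Step 4: energy estimate.* Testing the equation for $\Psi$ with $\chi Y\in H^k_0(\Omega)$ gives
$$\int\Psi\,(\chi Y)^{(k)}=\nu_0\int\chi Y\le0.\tag{A.3}$$
The function $Y$ has $k$ distinct zeros in each interval of the subdivision. By Rolle's theorem, each of $Y,\dots,Y^{(k-1)}$ vanishes somewhere in each of these intervals. Poincaré's inequality then yields
$$\|Y^{(k-j)}\|_{L^2(\Omega)}\le\ell^j\gamma\|\Psi\|_{L^2(\Omega)}\le\ell\gamma\delta\qquad(1\le j\le k).$$
Expanding (A.3) by the Leibniz formula, we obtain
$$\int_{-1/2}^{1/2}\Psi^2\le\int\chi\Psi^2\le C_k\ell\delta^2<2^{-2k-1}\delta^2.$$
Since $\Psi_n\to\Psi$ in $L^2(\Omega')$, (A.2) holds for large $n$. This contradiction completes the proof. $\square$
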